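# Catalan Tails and Symmetry Breaking for Closed-Loop Riccati Equations on the Two-Sided Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary, linear, shift-invariant closed-loop Nash equilibria of the nearest-neighbor linear-quadratic game with long-run average cost, on a ring and on $\mathbb Z$. When the two neighbors carry equal weight, the Riccati equation has exactly one stabilizing solution that is invariant under reflection. On $\mathbb Z$ and on every sufficiently large ring it has at least two more, in which all players lean the same way. These persist under sufficiently small pinning or discounting, and under sufficiently small bias. On $\mathbb Z$, without pinning or discounting, their weights have Catalan tails on one side and exponential tails on the other, and the variance of a player stays bounded. In the symmetric equilibrium of that game the variance grows like $(\log t)^2/(4\pi^2)$.

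**Keywords:** Catalan numbers, closed-loop Riccati equation, spontaneous symmetry breaking, stochastic differential games for infinitely many players

## 1 Introduction

The Catalan numbers $C_j=\frac1{j+1}\binom{2j}{j}$ give the Taylor coefficients of a square root:

$$\sqrt{1-z}=1-\sum_{j\ge1}\frac{2C_{j-1}}{4^j}z^j,\qquad \frac{2C_{j-1}}{4^j}\sim\frac{j^{-3/2}}{2\sqrt\pi}.\tag{1.1}$$

Feng, Fouque and Ichiba [6] found these coefficients as the stationary feedback weights of a game on a directed chain, where each player tracks only the right neighbor. They showed that the weights keep the variance of each state bounded. In [8] they proved by Fourier transforms that the Riccati solutions of the periodic $N$-player game converge to those of the infinite chain.

On the infinite directed chain nobody is affected by the reactions to their own deviation, so open-loop and closed-loop equilibria agree. This fails on the two-sided chain, whose open-loop equilibrium is computed in [7, Section 3]. Here we study its closed-loop equilibria. We find that Catalan tails do not require a directed network: the players can create the direction themselves.

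Let $3\le N\le\infty$. The players $n\in\mathbb Z/N\mathbb Z$ (or $n\in\mathbb Z$ if $N=\infty$) have states

$$dX^n_t=\alpha^n_t\,dt+dW^n_t,\qquad X^n_0=0,\tag{1.2}$$

where the $W^n$ are independent Brownian motions. Player $n$ minimizes

$$\limsup_{T\to\infty}\frac1{2T}\,\mathbb E\int_0^T\Big[(\alpha^n_t)^2+\tfrac{1+m}2(X^{n+1}_t-X^n_t)^2+\tfrac{1-m}2(X^{n-1}_t-X^n_t)^2+\mu^2(X^n_t)^2\Big]dt.\tag{1.3}$$

We call $m\in(-1,1)$ the *bias* and $\mu\ge0$ the *pinning*. For $\mu=0$ this is the running cost of the deterministic two-sided chain in [7].

Consider feedbacks $\alpha^n_t=-\sum_j\varphi^jX^{n+j}_t$, and put $k(\xi)=\sum_j\varphi^je^{\mathrm ij\xi}$. The frequency $\xi$ ranges over $\Lambda_N=\frac{2\pi}N\mathbb Z\cap(-\pi,\pi]$, or over the whole circle $\Lambda_\infty=(-\pi,\pi]$. We write $\langle\cdot\rangle$ for the uniform average over $\Lambda_N$. A *symbol* is a continuous function $k$ on $\Lambda_N$ such that, for some $c>0$,

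$$k(-\xi)=\overline{k(\xi)},\qquad k(0)=\mu,\qquad \operatorname{Re}k(\xi)\ge c\,(|k(\xi)|^2+\xi^2).\tag{1.4}$$

On a ring the last condition just says that all nonconstant modes are damped. Set

$$q(\xi)=\Big(\mu,\ \sqrt{\tfrac{1+m}2}\,(1-e^{\mathrm i\xi}),\ \sqrt{\tfrac{1-m}2}\,(1-e^{-\mathrm i\xi})\Big),\qquad Q(\eta,\xi)=\overline{q(\eta)}\cdot q(\xi).$$

The stationary closed-loop Riccati equation is

$$\Big\langle\frac{k(\xi)^2-Q(\eta,\xi)}{k(\xi)+\overline{k(\eta)}}\Big\rangle_\eta=0,\qquad \xi\in\Lambda_N\setminus\{0\}.\tag{1.5}$$

A *solution* always means a symbol satisfying (1.5). We verify in the Appendix that every solution gives a closed-loop Nash equilibrium.

A solution is *symmetric* if it is real, that is, if $\varphi^j=\varphi^{-j}$. It is *right-directed* if $\operatorname{Im}k<0$ on $\Lambda_N\cap(0,\pi)$, and *left-directed* if $\operatorname{Im}k>0$ there. The excess attraction to the right neighbor is

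$$\Delta(k)=\varphi^{-1}-\varphi^{1}.$$

Our main results are the following four propositions.

**Proposition 1.** *Let $m=0$. For every $N\le\infty$ and $\mu\ge0$ there is exactly one symmetric solution. If $\mu$ exceeds an absolute constant $\mu_1$, there is no other solution. For $N=\infty$ and $\mu=0$, the symmetric solution $k^\circ$ and its state process satisfy*

$$k^\circ(\xi)\sim\frac{\pi|\xi|}{\log(1/|\xi|)}\quad(\xi\to0),\qquad \operatorname{Var}X^n_t\sim\frac{(\log t)^2}{4\pi^2}\quad(t\to\infty).\tag{1.6}$$

**Proposition 2.** *There are $N_0<\infty$ and $\mu_0,\delta>0$ with the following property. For each $\mu\in[0,\mu_0]$ there is $m_0>0$ such that, for all $N_0\le N\le\infty$ and $|m|\le m_0$, equation (1.5) has a right-directed solution with $\Delta\ge\delta$ and a left-directed solution with $\Delta\le-\delta$.*

**Proposition 3.** *Let $N=\infty$ and $\mu=0$. Let $k$ be any right-directed solution with $m=0$, or the right-directed solution constructed in Proposition 2 for some $|m|\le m_0$. Then $\sup_t\operatorname{Var}X^n_t<\infty$, and there are $\kappa,c>0$ such that*

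$$\varphi^j=-\kappa\,\frac{2C_{j-1}}{4^j}\,\big(1+O(1/j)\big),\qquad \varphi^{-j}=O(e^{-cj}),\qquad j\to+\infty.\tag{1.7}$$

**Proposition 4.** *Let $m=0$ and fix $\mu\ge0$. As $N\to\infty$, the symmetric solutions converge uniformly to the symmetric solution of the infinite chain. If $\mu\le\mu_0$, every sequence of right-directed solutions with $N\to\infty$ has a subsequence converging uniformly to a right-directed solution of the infinite chain.*

Uniform convergence means $\max_{\Lambda_N}|k_N-k|\to0$. It implies convergence of each weight $\varphi^j$.

Thus reflection symmetry is broken in a one-dimensional game with convex nearest-neighbor costs, by an amount that does not vanish as $N\to\infty$. For small $m<0$ the players can even lean toward the neighbor they care less about. By contrast, the stationary open-loop equation $k^2=\mu^2+1-\cos\xi-\mathrm im\sin\xi$ determines a single symbol. For $m=\mu=0$ that symbol is symmetric, and its variance grows at the order $\log t$.

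The mechanism is that a player who is followed from the left gains little by looking left. This reinforcement competes with the restoring force at wavelength $1/\xi$, and their ratio is of order $\xi/k^\circ(\xi)$. By the logarithm in (1.6), reinforcement wins at long wavelengths. The proofs rest on the rewriting (2.3) of (1.5) through three resolvent averages, and on the sign relations (2.10) and (2.11).

The closest earlier work is that of Cirant and Redaelli [3], who use generating functions in two variables for shift-invariant closed-loop games. They reach the ergodic limit for directed, strongly gathering interactions, while their result for two-sided chains is for short horizons. Lacker and Soret [11] solve a closed-loop game on transitive graphs with no running state cost. Under displacement monotonicity, long-time convergence to a unique stationary solution, in a suitable class, is proved by Cohen and Zitridis [4] for open-loop games and by Redaelli [13] for closed-loop linear-quadratic games with mean-field scaling. Section 3.1 shows that this scaling cannot simply be dropped.

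Multiple equilibria are known in other settings. Examples are linear feedback games with a shared state [2, 5], ergodic games with punishment strategies [1], and non-monotone mean field games [9]. Here the states are private, all players use the same memoryless linear rule, and the costs are strongly monotone when $\mu>0$.

Our constants $N_0,\mu_0,\delta,m_0$ come from compactness and are not explicit. We do not prove that the right-directed solution is unique.

## 2 Fourier transforms and Riccati equations

Write $u=1-\cos\xi$, $w=\sin\xi$, $k=x-\mathrm iy$ and $M=\max|k|$. A subscript $\eta$ means evaluation at $\eta$. Then $u^2+w^2=2u$ and

$$Q(\eta,\xi)=\mu^2+uu_\eta+ww_\eta+\mathrm im(uw_\eta-wu_\eta),\qquad \Delta(k)=2\langle wy\rangle.$$

For $\operatorname{Re}s>0$ define

$$B(s)=\Big\langle\frac1{s+k}\Big\rangle,\qquad A(s)=\Big\langle\frac u{s+k}\Big\rangle,\qquad D(s)=\Big\langle\frac{-\mathrm iw}{s+k}\Big\rangle.\tag{2.1}$$

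These functions are holomorphic, and real for $s>0$. Directly from the definitions,

$$2\operatorname{Re}B(s)\ge\operatorname{Re}A(s)\ge\frac{\langle ux\rangle}{(|s|+M)^2},\qquad \operatorname{Re}\big(sB(s)\big)\ge\frac12\ \text{ if }|s|\ge M.\tag{2.2}$$

Equation (1.5) says that $F(k(\xi),\xi)=0$, where

$$F(s,\xi)=(s^2-\mu^2)B(s)-u\,(A+mD)(s)+\mathrm iw\,(D+mA)(s).\tag{2.3}$$

By conjugation it suffices to consider $\xi\in(0,\pi]$. Also, $k$ is a solution with bias $m$ exactly when $\bar k$ is a solution with bias $-m$.

Introduce the positive semidefinite kernel

$$P(\eta,\xi)=\int_0^\infty\big(Q(\eta,\xi)+\bar k_\eta k\big)e^{-t(\bar k_\eta+k)}\,dt.\tag{2.4}$$

By (1.4) it is bounded on the diagonal, and hence everywhere. It vanishes when $k(\xi)=0$ or $k(\eta)=0$. For a solution,

$$(\bar k_\eta+k)P=Q+\bar k_\eta k,\qquad \langle P(\eta,\xi)\rangle_\eta=k(\xi)\quad\text{for all }\xi.\tag{2.5}$$

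The identity below is a form of Kalman's return difference equality [10].

**Proposition 5.** *Every solution satisfies, for $\operatorname{Re}s>0$,*

$$\tfrac{1+m}2|A+D|^2+\tfrac{1-m}2|A-D|^2+(|s|^2+\mu^2)|B|^2=1-2\operatorname{Re}s\cdot\Pi(s),\tag{2.6}$$

*where $0\le\Pi(s)\le\|P\|_\infty\langle|s+k|^{-1}\rangle^2$. If $m=0$, then*

$$|k^2-\mu^2|\,|B(k)|\le\sqrt{2u}\ \ (\xi\ne0),\qquad M\le\mu+4,\qquad \langle x\mathbf 1_{\xi\ne0}\rangle\ge\frac{3+\mu^2}{6M}.\tag{2.7}$$

*Proof.* Put $g=1/(s+k)$, and let $\Pi(s)$ be the double average of $P\bar g_\eta g$. Multiply the first equation of (2.5) by $\bar g_\eta g$ and average in both variables. Since $\bar k_\eta+k=1/\bar g_\eta+1/g-2\operatorname{Re}s$ and $\langle kg\rangle=1-sB$, we get

$$2\operatorname{Re}(1-sB)-2\operatorname{Re}s\cdot\Pi(s)=|\langle qg\rangle|^2+|1-sB|^2.$$

This is (2.6).

Let $m=0$. Then $|A|^2+|D|^2\le1$, and (2.3) gives the first bound in (2.7). If $M>\mu$, apply this bound and (2.2) at a point where $|k|=M$. The result is $M^2-\mu^2\le4M$, so $M\le\mu+4$.

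Finally, averaging (2.5) in both variables gives $2\langle k^2\rangle=1+\mu^2+\langle k\rangle^2$. Hence $\langle x^2\rangle\ge(1+\mu^2)/2$. The point $\xi=0$ contributes at most $\mu^2/3$, and $x^2\le Mx$. $\square$

From now on $c,C$ denote positive constants that do not depend on $N$, except in the Appendix. They may depend on an upper bound for $\mu$. The set $\{0<|\xi|\le a\}$ has mass at most $a/\pi$, and $|k-\mu|\le|k+\mu|$. So (2.2) and (2.7) give, for all solutions with $m=0$,

$$\langle ux\rangle\ge c,\qquad |k(\xi)-\mu|^2\le C|\xi|.\tag{2.8}$$

We say that a symbol is *in the cone* if $wy\ge0$. Pairing $\xi$ with $-\xi$ in (2.1) gives

$$D(s)=\Big\langle\frac{wy}{(s+x)^2+y^2}\Big\rangle.\tag{2.9}$$

For a symbol in the cone, therefore, $\operatorname{Im}D\ge0$ on the quadrant $\mathcal Q=\{\operatorname{Re}s>0,\ \operatorname{Im}s\le0\}$. Moreover,

$$s-s^2B(s)=\Big\langle\frac{sk}{s+k}\Big\rangle,\qquad \operatorname{Re}\frac{sk}{s+k}=\frac{|s|^2x+|k|^2\operatorname{Re}s}{|s+k|^2}.$$

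Thus every symbol in the cone satisfies, for $0\le\xi\le\pi$,

$$\operatorname{Re}F(s,\xi)\le\operatorname{Re}s-\frac{|s|^2\langle x\rangle}{(|s|+M)^2}-u\operatorname{Re}A(s)\qquad(m=0,\ s\in\mathcal Q),\tag{2.10}$$

$$\operatorname{Im}F(s,\xi)=w\,(D+mA)(s)\qquad(\text{any }m,\ s>0).\tag{2.11}$$

By (2.9) and (2.11), a solution in the cone with $m=0$ is either symmetric or right-directed. By (2.10) it satisfies, uniformly in $N$,

$$x\ge c\,(|k|^2+\xi^2).\tag{2.12}$$

**Proposition 6.** *Let $k_n$ be solutions in the cone with $m=0$, $\mu_n\to\mu$ and $N_n\to\infty$, where $N_n=\infty$ is allowed. Then a subsequence converges uniformly to a solution $k$ in the cone with $N=\infty$. For every $\xi\ne0$, $k(\xi)$ is a simple zero of $F(\cdot,\xi)$.*

*Proof.* Pass to a subsequence along which the law of $(\xi,k_n(\xi))$ converges weakly. Define $A,B,D,F$ by averaging under the limit law. Then $F_n\to F$ locally uniformly on $\{\operatorname{Re}s>0\}\times[0,\pi]$. For fixed $\xi\in(0,\pi]$ we have three facts.

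(a) Since $F(s,\xi)=s+O(1)$ at infinity, there is $R>\sup_nM_n+2$, depending only on a bound for the $M_n$, such that $|F-s|<R-2$ for $|s|=R$.

(b) By (2.8) and (2.10), for all small $\epsilon>0$ we have $\operatorname{Re}F<0$ on $\{s\in\mathcal Q:\operatorname{Re}s=\epsilon,\ |s|\le R\}$.

(c) By (2.9) and (2.11), $\operatorname{Im}F$ is either everywhere positive or identically zero on $(0,R]$.

In the first case of (c), the linear homotopy from $F$ to $s-1+\mathrm i$ has no zero on the boundary of $\{\operatorname{Re}s>\epsilon,\ \operatorname{Im}s<0,\ |s|<R\}$. In the second case $F(\bar s,\xi)=\overline{F(s,\xi)}$, and the homotopy from $F$ to $s-1$ has no zero on the boundary of $\{\operatorname{Re}s>\epsilon,\ |s|<R\}$. By the argument principle, in both cases $F(\cdot,\xi)$ has exactly one zero $k(\xi)$ in $\mathcal Q\cap\{|s|<R\}$, and this zero is simple.

Suppose $\xi_n\in\Lambda_{N_n}\cap(0,\pi]$ and $\xi_n\to\xi>0$. By (2.12), every limit point of $k_n(\xi_n)$ lies in $\mathcal Q$ and is a zero of $F(\cdot,\xi)$. Hence $k_n(\xi_n)\to k(\xi)$. If instead $\xi_n\to0$, then $k_n(\xi_n)\to\mu$ by (2.8).

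It follows that $k$, extended by $k(0)=\mu$ and conjugation, is continuous and is the uniform limit of $k_n$. The limit law is then that of $(\xi,k(\xi))$, so $k$ is a solution. $\square$

We will construct solutions by the Poincaré–Miranda theorem [12]. It states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if each component has opposite signs on the corresponding pair of faces. For finite $N$, consider the box of symbols given by

$$\epsilon\le x(\xi)\le L\quad(0<\xi\le\pi),\qquad 0\le y(\xi)\le Y\quad(0<\xi<\pi).\tag{2.13}$$

If $\pi\in\Lambda_N$, then $y(\pi)=0$ and $F(k(\pi),\pi)$ is automatically real.

**Proposition 7.** *Fix $N<\infty$, $\mu\ge0$ and $Y\ge N$. Choose $\epsilon$ small enough and $L$ large enough. For all sufficiently small $|m|$, the value $F=F(k(\xi),\xi)$ has the following signs on the faces of (2.13):*

$$\operatorname{Re}F<0\ \text{ if }x(\xi)=\epsilon,\qquad \operatorname{Re}F>0\ \text{ if }x(\xi)=L,\qquad \operatorname{Im}F<0\ \text{ if }y(\xi)=Y.$$

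*Proof.* By compactness of the box it suffices to take $m=0$. If $x=\epsilon$, the frequency $-\xi$ contributes $u/(2N\epsilon)$ to $\operatorname{Re}A(k)$. So (2.10) gives $\operatorname{Re}F\le\epsilon-u^2/(2N\epsilon)<0$. If $x=L$, then $k^2/(k+\bar k_\eta)=L^2/(L+x_\eta)+O(1)$ as $L\to\infty$, and so $\operatorname{Re}F\ge L/2-O(1)$.

Suppose $y=Y$, and examine the terms of (1.5). The term $\eta=0$ equals $k-\mu$ and contributes $-Y/N$ to $\operatorname{Im}F$. For the other terms, $|y_\eta|\le y$ gives

$$\operatorname{Im}\frac{k^2}{k+\bar k_\eta}=\frac{-|k|^2y-(x^2-y^2)y_\eta-2xyx_\eta}{|k+\bar k_\eta|^2}\le0,\qquad \operatorname{Im}\frac{-Q}{k+\bar k_\eta}=\frac{-Q\,(y-y_\eta)}{|k+\bar k_\eta|^2}.$$

The last expression can be positive only if $w_\eta<0$. In that case $y_\eta\le0$ and $Q\ge-1$, so it is at most $1/Y$. Hence $\operatorname{Im}F\le-Y/N+1/Y<0$. $\square$

### 2.1 Proof of Proposition 1

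*Existence.* For finite $N$, apply the Poincaré–Miranda theorem to the part $y\equiv0$ of (2.13), where $F(k(\xi),\xi)$ is real. Proposition 6 then gives a symmetric solution for $N=\infty$.

*Asymptotics.* Let $k$ be any symmetric solution with $N=\infty$ and $\mu=0$. Then $D=0$ and $k^2B(k)=uA(k)$. By (2.12), $a=A(0+)=\langle u/k\rangle$ is finite and positive.

The function $s^2B(s)/A(s)$ is strictly increasing, so $k$ is strictly increasing on $[0,\pi]$. Let $\xi(s)$ be its inverse, extended by $\pi$ for $s>k(\pi)$. Then

$$\xi(s)\sim s\sqrt{2B(s)/a}\quad(s\downarrow0),\qquad B(s)=\frac1\pi\int_0^\infty\frac{\xi(v)}{(s+v)^2}\,dv.\tag{2.14}$$

Since $B$ decreases, $\xi(v)\ge cv$ near zero, and therefore $B(s)\to\infty$ as $s\downarrow0$. Monotonicity of $\xi$ and $B$ also gives

$$\xi(v)\le C\max(s,v)\sqrt{B(s)}\qquad(0<s\le1,\ v>0).\tag{2.15}$$

Put $G(s)=\frac1\pi\int_s^\infty\xi(v)v^{-2}dv$. Splitting the integral in (2.14) at $v=s$ and using (2.15), we get $|B-G|\le C\sqrt B$. Hence $G\sim B$, and

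$$-s\frac d{ds}\sqrt{G(s)}=\frac{\xi(s)}{2\pi s\sqrt{G(s)}}\longrightarrow\frac1{\pi\sqrt{2a}}.$$

Integration gives $B(s)\sim\log^2(1/s)/(2\pi^2a)$. Now (2.6) reads $A(s)^2=1+O(sB(s)^2)$, so $a=1$. Thus $\xi(s)\sim\pi^{-1}s\log(1/s)$, which is the first claim of (1.6).

The variance equals $\langle(1-e^{-2tk})/(2k)\rangle$. With $s=1/t$,

$$\Big|\frac{1-e^{-2tk}}k-\frac1{s+k}\Big|\le\frac{Cs}{(s+k)^2},\qquad \Big\langle\frac s{(s+k)^2}\Big\rangle=\frac{2s}\pi\int_0^\infty\frac{\xi(v)\,dv}{(s+v)^3}\le C\sqrt{B(s)}.$$

So the variance is asymptotic to $B(1/t)/2$. This completes (1.6).

*Uniqueness among symmetric solutions.* For a symmetric symbol, (1.5) becomes

$$\Big\langle\frac{k^2}{k+k_\eta}\Big\rangle_\eta=\Big\langle\frac{\mu^2+uu_\eta}{k+k_\eta}\Big\rangle_\eta.\tag{2.16}$$

Let $k,\tilde k$ be two symmetric solutions, and give $\tilde k/k$ the value $1$ at $\xi=0$. This ratio is continuous; for $N=\infty$ and $\mu=0$ this follows from the asymptotics just proved. Let $r_+\ge1\ge r_-$ be its maximum and minimum, and suppose $r_+>r_-$.

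If $r_+>1$, it is attained at some $\xi\ne0$. At that point

$$r_-(k+k_\eta)<\tilde k+\tilde k_\eta\le r_+(k+k_\eta).$$

Passing from $k$ to $\tilde k$ thus multiplies the left side of (2.16) by at least $r_+$, and the right side by less than $1/r_-$. Hence $r_+r_-<1$, and in particular $r_-<1$. Exchanging $k$ and $\tilde k$ shows that $r_-<1$ implies $r_+r_->1$, and in particular $r_+>1$. Either way we reach a contradiction.

*Large $\mu$.* Let $k$ be any solution with $m=0$ and $\mu\ge1$. By (2.7), $\operatorname{Re}B(k)\ge\langle x\rangle/(4M^2)\ge c/\mu$, and then $|k-\mu|\le C$, with absolute constants. Write (1.5) as

$$k=\mu+\frac{\langle(uu_\eta+ww_\eta)E\rangle_\eta}{\langle E\rangle_\eta},\qquad E=\frac{k+\mu}{k+\bar k_\eta}.$$

On the ball $\|k-\mu\|_\infty\le C$ we have $E=1+O(1/\mu)$, and $E$ is Lipschitz in $k$ with constant $O(1/\mu)$. For large $\mu$ the right side has Lipschitz constant less than one, so there is at most one solution. $\square$

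### 2.2 Proof of Proposition 2

As with spontaneous magnetization in statistical mechanics, we switch on a small bias and show that its effect survives its removal.

**Step 1: the asymmetry cannot be small.** We claim that there are $N_0$, $\mu_0\in(0,1]$ and $\delta>0$ such that

$$\Delta(k)\ge2\delta\tag{2.17}$$

whenever $N_0\le N\le\infty$, $\mu\le\mu_0$, and $k$ is a solution with $m=0$ of one of two kinds:

- $k$ is right-directed; or
- $N$ is finite, and $k$ is a limit of right-directed solutions with the same $N,\mu$ and with biases decreasing to zero.

Otherwise there is a sequence of such solutions with $N_n\to\infty$, $\mu_n\to0$ and $\Delta\to0$. By Propositions 1 and 6, a subsequence converges uniformly to $k^\circ$. Replace the solutions of the second kind by close approximants. We obtain right-directed solutions $k_n\to k^\circ$ whose biases satisfy $0\le m_n\to0$.

Fix $\theta\in(0,\pi/4)$ and put $I=[\theta,2\theta]$. The function

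$$\Psi_n(s,\xi)=(s^2-\mu_n^2)B_n(s)-u(A_n+m_nD_n)(s)$$

is real for $s>0$. The imaginary part of the Riccati equation therefore gives

$$\int_0^{y_n}\operatorname{Re}\partial_s\Psi_n(x_n-\mathrm it,\xi)\,dt=w\operatorname{Re}(D_n+m_nA_n)(k_n)\ge w\operatorname{Re}D_n(k_n).\tag{2.18}$$

Uniformly for $\xi\in I$, the integrand converges to $2sB+s^2B'-uA'$ at $s=k^\circ(\xi)$, where $A,B$ belong to $k^\circ$. At this point $B'\le0$, $-A'\le A/s$, $s^2B=uA$ and $A\le1$. So the limit is at most $3u/k^\circ(\xi)$. For large $n$, the left side of (2.18) is then at most $8\theta^2y_n(\xi)/k^\circ(\theta)$.

On the right side, use (2.9). Uniformly for $\xi\in I$ and all $\eta$,

$$\operatorname{Re}\frac1{(k_n(\xi)+x_n(\eta))^2+y_n(\eta)^2}\longrightarrow\frac1{(k^\circ(\xi)+k^\circ(\eta))^2}\ge\frac1{64}.$$

For large $n$ we may therefore discard the frequencies $\eta\notin I$. Evaluate (2.18) at a point of $I\cap\Lambda_{N_n}$ where $y_n$ takes its minimum $b_n>0$. We find

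$$\frac{8\theta^2}{k^\circ(\theta)}\,b_n\ge\frac{c\,\theta^3}{k^\circ(2\theta)^2}\,b_n\tag{2.19}$$

with an absolute constant $c$. But (1.6) gives

$$\frac{k^\circ(2\theta)^2}{\theta k^\circ(\theta)}\sim\frac{4\pi}{\log(1/\theta)}\longrightarrow0\qquad(\theta\downarrow0).$$

This contradicts (2.19) for small $\theta$ and proves (2.17).

**Step 2: a square-root bound.** Fix $\mu\in[0,\mu_0]$; constants may now depend on $\mu$. We claim that all right-directed solutions with $m=0$ and $N_0\le N\le\infty$ satisfy

$$x(\xi)\ge2c_0\sqrt{|\xi|}\tag{2.20}$$

for some $c_0>0$. If $\mu>0$, this follows from (2.8) and (2.12).

Let $\mu=0$ and $\xi\in(0,\pi]$. Write $k=re^{-\mathrm i\gamma}$ with $0\le\gamma<\pi/2$, and put $\omega=\arg B(k)\in(-\pi/2,\pi/2)$. The real part of the equation gives

$$\operatorname{Re}\big(k^2B(k)\big)=u\operatorname{Re}A(k)+w\operatorname{Im}D(k)\ge cu,\qquad\text{so}\qquad 2\gamma<\frac\pi2+\omega.\tag{2.21}$$

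The function $B$ maps the right half-plane into itself. The Schwarz–Pick inequality at the points $k$ and $r$ reads

$$\frac{|B(k)|^2+B(r)^2}{2B(r)\operatorname{Re}B(k)}\le\frac1{\cos\gamma}.$$

Hence $|B(k)|\le2B(r)\cos\omega/\cos\gamma$. For $\gamma\ge\pi/4$, (2.21) gives $\cos\omega\le\sin2\gamma$. So for every $\gamma$,

$$|B(k)|\le4B(r).\tag{2.22}$$

Next let $d(s)=s^2+2x_\eta s+|k_\eta|^2$, the denominator in (2.9). Then $|d(k)|\le d(r)$, and

$$\operatorname{Re}\big(k\,\overline{d(k)}\big)=x(r^2+|k_\eta|^2)+2x_\eta r^2\ge x\,d(r).$$

It follows that $\operatorname{Re}(kD(k))\ge xD(r)$. On the other hand, $wD(k)=\mathrm i(k^2B(k)-uA(k))$. With $A,B$ evaluated at $k$, this gives

$$\begin{aligned}w\operatorname{Re}(kD(k))&=(3xy^2-x^3)\operatorname{Im}B+(3x^2y-y^3)\operatorname{Re}B+u(x\operatorname{Im}A-y\operatorname{Re}A)\\&\le x\big(3r^2|B(k)|+u\big).\end{aligned}$$

In the last line we dropped the nonpositive terms $-y^3\operatorname{Re}B$ and $-uy\operatorname{Re}A$, and used $|A|\le1$.

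Thus $wD(r)\le3r^2|B(k)|+u$. Here $D(r)\ge c$ by (2.17), and $u\le Cr^2|B(k)|$ by (2.21). Since $\xi\le C(u+w)$, (2.22) yields

$$\xi\le Cr^2B(r).\tag{2.23}$$

By (2.12), $B(r)\le1/(Nr)+Cr^{-1/2}$. Since $1/N\le\xi$, inequality (2.23) forces $r\ge c\,\xi^{2/3}$. This holds at every positive frequency, so

$$B(r)\le\frac1{Nr}+\big\langle|k|^{-1}\mathbf 1_{\xi\ne0}\big\rangle\le C.$$

Now (2.23) gives $r\ge c\sqrt\xi$. Also $|B(k)|\le C$ and $\operatorname{Re}B(k)\ge c$, so $\omega$ is bounded away from $\pi/2$. By (2.21), so is $\gamma$. This proves (2.20).

**Step 3: the bounds are stable under a small bias.** For a symbol in the cone, put

$$\tau(k)=\min\Big\{\inf_{\xi\ne0}\frac{x(\xi)}{c_0\sqrt{|\xi|}},\ \frac{10}M,\ \frac{\Delta(k)}\delta\Big\}.$$

By (2.7), (2.17) and (2.20), right-directed solutions with $m=0$ and $N\ge N_0$ have $\tau\ge2$.

Suppose only that $\tau(k)\ge1/2$. Then $M\le20$ and $\langle ux\rangle\ge c$, and $|A|,|D|,|A'|\le C$ on the right half-plane. Choose $R$ as in fact (a) of Proposition 6, for $M\le20$ and all $|m|<1$. By (2.9), $D\ge c$ on $(0,R]$. The bias changes $\operatorname{Re}F$ by at most

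$$|m|\,(u|D|+w|\operatorname{Im}A|)\le C|m|(u+w|s|)\le C|m|(u+|s|^2).$$

So, for small $m_0$ and $|m|\le m_0$,

$$D+mA\ge c\ \text{ on }(0,R],\qquad \operatorname{Re}F(s,\xi)\le\operatorname{Re}s-c(u+|s|^2)\ \text{ on }\mathcal Q\cap\{|s|\le R\}.\tag{2.24}$$

If $k$ is a solution, (2.3) and (2.24) also give (2.8) and (2.12). These are all the facts used in the proof of Proposition 6. That proposition therefore extends to solutions in the cone with $\tau\ge1/2$ and convergent biases in $[-m_0,m_0]$.

After decreasing $m_0$, every solution in the cone with $N_0\le N<\infty$ and $|m|\le m_0$ satisfies

$$\tau(k)\ge\tfrac12\quad\Longrightarrow\quad\tau(k)\ge1.\tag{2.25}$$

Indeed, suppose $m_n\to0$ and $\frac12\le\tau(k_n)<1$. A subsequence converges uniformly to a right-directed solution $k$ with $m=0$, on a ring or on the chain. Since $\tau(k)\ge2$, for large $n$ there must be $\xi_n>0$ with $x_n(\xi_n)<c_0\sqrt{\xi_n}$. Uniform convergence then forces $\xi_n\to0$, $N_n\to\infty$ and $\mu=0$.

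Put $s_n=k_n(\xi_n)$, so that $s_n\to0$. Because $x_n(\eta)\ge\frac12c_0\sqrt{|\eta|}$, dominated convergence gives $B_n(s_n)\to B(0)$ and $D_n(s_n)\to D(0)$. The frequency zero contributes only $1/(N_n|s_n|)=O(N_n^{-1/2})$. By (2.3), both $s_n^2/\xi_n$ and $k(\xi_n)^2/\xi_n$ tend to $-\mathrm iD(0)/B(0)$. Hence

$$\lim_n\frac{x_n(\xi_n)}{\sqrt{\xi_n}}=\lim_n\frac{x(\xi_n)}{\sqrt{\xi_n}}\ge2c_0,$$

a contradiction.

**Step 4: existence.** Fix $N_0\le N<\infty$ and $|m|\le m_0$. Take the box (2.13) so large that $\tau\le1/2$ on all the faces in Proposition 7. Let $\chi(k)\in[0,1]$ be a continuous function of $\tau(k)$ that equals $0$ for $\tau\le1/2$ and $1$ for $\tau\ge1$. For small $h\in(0,m_0]$, use in (2.3) the bias

$$m_h(k)=\chi(k)\,m+(1-\chi(k))\,h.$$

The signs in Proposition 7 are unchanged. On a face $y(\xi)=0$ we have $\operatorname{Im}F>0$ by (2.11), because either $m_h(k)=h>0$ or (2.24) applies. The Poincaré–Miranda theorem gives a right-directed solution $k_h$ with bias $m_h(k_h)$.

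Suppose $\tau(k_h)\le1/2$ along a sequence $h\downarrow0$. A limit point is then a solution of the second kind in Step 1. By (2.17) it is right-directed, so it has $\tau\ge2$. This contradicts the continuity of $\tau$.

Thus $\tau(k_h)>1/2$ for some $h$. By (2.25), $\tau(k_h)\ge1$, so $k_h$ has bias exactly $m$ and $\Delta(k_h)\ge\delta$.

Letting $N\to\infty$ by Step 3 gives a solution on the chain with $\tau\ge1$. It is right-directed by (2.11) and (2.24). The left-directed solutions are the conjugates of the right-directed ones with bias $-m$. $\square$

### 2.3 Proof of Proposition 3

By Section 2.2, $x\ge c_0\sqrt{|\xi|}$. Hence $\operatorname{Var}X^n_t\le\langle1/(2x)\rangle<\infty$, and $A,B,D$ are continuous on $\{\operatorname{Re}s\ge0\}$. By (2.24) we may define $\kappa>0$ by

$$\kappa^2=\frac{D(0)+mA(0)}{B(0)}.$$

Apply Proposition 6, or its extension in Step 3, to the constant sequence $k$. It shows that $k(\xi)$ is a simple zero for $\xi\ne0$. By the implicit function theorem, $k$ is analytic in $z=e^{\mathrm i\xi}$ near every point of the unit circle except $z=1$.

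We next continue $A,B,D$ past $s=0$. The entire function $\zeta\mapsto F(0,\zeta)$ has a simple zero at $0$. By Rouché's theorem, for $v$ in a small half-disc $U=\{\operatorname{Re}v>0,\ |v|<a\}$, the function $F(v,\cdot)$ has exactly one zero $\zeta(v)$ in a fixed small disc around $0$. The map $\zeta$ is bounded and holomorphic on $U$. For some $\xi_0>0$ we have $k(\xi)\in U$ and $\zeta(k(\xi))=\xi$ whenever $0<|\xi|\le\xi_0$.

Let $g$ be entire and $\operatorname{Re}s>0$. We claim that

$$\int_{-\xi_0}^{\xi_0}\frac{g(\xi)}{s+k(\xi)}\,d\xi=\int_{[k(-\xi_0),\,k(\xi_0)]}\frac{g(\zeta(v))\,\zeta'(v)}{s+v}\,dv,\tag{2.26}$$

where the second integral is along the vertical segment. To see this, replace the arc $k([-\epsilon,\epsilon])$ by its chord and apply Cauchy's theorem in $U$. On the chord, integrate by parts using the primitive of $g$ that vanishes at $0$. The boundary terms tend to zero with $\epsilon$. So does the remaining integral, since its integrand is bounded and the chord shrinks to a point.

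The right side of (2.26) is holomorphic for $\operatorname{Re}s>-x(\xi_0)$. The contribution of $|\xi|\ge\xi_0$ to (2.1) is also holomorphic near $s=0$. So $A,B,D$ extend holomorphically to a neighborhood of $0$.

Now $F$ is holomorphic near $(0,0)$, and solving $F=0$ for $\zeta$ gives

$$1-e^{\mathrm i\zeta(s)}=s^2/\kappa^2+O(s^3).$$

Take a square root and invert. For $z$ on the circle near $1$ we obtain

$$k=H\big(\sqrt{1-z}\big),\qquad H(v)=\kappa v+O(v^2),$$

with $H$ holomorphic near $0$. The root is the principal one because $\operatorname{Re}k>0$. Hence, for some $c>0$, $k$ extends analytically to the annulus $e^{-2c}<|z|<e^{2c}$ slit along $[1,e^{2c})$, and it is continuous at $1$.

For $j>0$, shrink the contour in Cauchy's formula for $\varphi^{-j}$ to $|z|=e^{-c}$. This gives $\varphi^{-j}=O(e^{-cj})$. For $\varphi^j$, expand the contour to $|z|=e^c$ and collect the jump across the slit:

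$$\varphi^j=-\frac\kappa\pi\int_1^{e^c}\sqrt{t-1}\,\big(1+O(t-1)\big)\,t^{-j-1}dt+O(e^{-cj}).$$

Since $\frac1\pi\int_1^\infty\sqrt{t-1}\,t^{-j-1}dt=2C_{j-1}/4^j$, we obtain (1.7). $\square$

### 2.4 Proof of Proposition 4

By Proposition 6, each sequence in question has uniformly convergent subsequences, and their limits are solutions in the cone. A limit of symmetric solutions is symmetric, and so is unique by Proposition 1. A limit of right-directed solutions with $\mu\le\mu_0$ has $\Delta\ge2\delta$ by (2.17), and so is right-directed. $\square$

Combining these results with Proposition 9 in the Appendix, we obtain the statement for the game.

**Corollary 2.1.** *Let $m=0$ and $0\le\mu\le\mu_0$. For every $N_0\le N\le\infty$, the game (1.2)–(1.3) has at least three stationary, linear, shift-invariant closed-loop Nash equilibria. As $N\to\infty$ the ring equilibria have at least three distinct limit points, each an equilibrium of the infinite game. The same holds for the game without pinning in which costs are discounted at a rate $\rho\in(0,2\mu_0]$.*

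## 3 Appendix

### 3.1 The finite system as a matrix Riccati equation

Let $N<\infty$, and let $\mathbf Q^n$ be the matrix of the quadratic form in $X$ in (1.3). On a finite horizon, the closed-loop Nash system is [13, (2.5)]

$$-\dot{\mathbf P}^n=\mathbf Q^n+K^\top e_ne_n^\top K-K^\top\mathbf P^n-\mathbf P^nK,\qquad e_n^\top K=e_n^\top\mathbf P^n.\tag{3.1}$$

Suppose the $\mathbf P^n$ are shifts of one another, and put $P(\eta,\xi)=\sum_{j,l}e^{-\mathrm ij\eta}\,\mathbf P^0_{jl}\,e^{\mathrm il\xi}$. Then (3.1) becomes

$$-\dot P=Q+\bar k_\eta k-(\bar k_\eta+k)P,\qquad k(\xi)=\langle P(\eta,\xi)\rangle_\eta.\tag{3.2}$$

By (2.5), every solution of (1.5) gives a constant solution of (3.1) with $\mathbf P^n\ge0$. If these matrices are used as terminal costs, the equilibrium feedback is $k$ for every horizon. So, in the range of Proposition 2, the terminal cost is never forgotten and the turnpike property fails.

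For $m=0$ and $\mu>0$, the matrices $(\mathbf Q^n_{nj})$ and $(\mathbf P^n_{nj})$ have symbols $\mu^2+u$ and $k$. Their real parts are bounded below by a positive constant independent of $N$. Thus the running and terminal costs satisfy the strong monotonicity assumption of [13].

Moreover, the symmetric solution is unstable as the horizon recedes.

**Proposition 8.** *Let $m=0$. If $N<\infty$ is large enough and $\mu$ is small enough, the linearization of (3.2) at the symmetric solution, in the variable $T-t$, has a positive eigenvalue.*

*Proof.* Write $P=P_e+ww_\eta/(k+k_\eta)$, where $P_e\ge0$ is even in each variable. Seek a mode with growth rate $\lambda>0$ in which $k$ is perturbed by $-\mathrm iv$, with $v$ real and odd. The perturbation of $P$ must be

$$\mathrm i\,\frac{(k-P)v_\eta-(k_\eta-P)v}{\lambda+k+k_\eta},$$

which is the kernel of a real symmetric matrix. The constraint in (3.2) becomes

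$$v\,\Big\langle\frac{\lambda+k+P_e}{\lambda+k+k_\eta}\Big\rangle_\eta=w\,\Big\langle\frac{w_\eta v_\eta}{(k+k_\eta)(\lambda+k+k_\eta)}\Big\rangle_\eta.$$

This reads $v=T_\lambda v$ for a matrix $T_\lambda$ with positive entries, indexed by $\Lambda_N\cap(0,\pi)$.

At $\lambda=0$ the average on the left is $\partial_s\Psi(k,\xi)$, with $\Psi$ as in Step 1 of Section 2.2. The symmetric solutions tend to $k^\circ$ as $(N,\mu)\to(\infty,0)$. So the estimates leading to (2.19) give $T_0\mathbf 1_I\ge2\cdot\mathbf 1_I$ for a fixed small $\theta$, once $N$ is large and $\mu$ is small. The Perron root of $T_\lambda$ thus exceeds $1$ at $\lambda=0$. It is continuous and tends to $0$ as $\lambda\to\infty$, so it equals $1$ for some $\lambda>0$. $\square$

### 3.2 Verification of the Nash property

**Proposition 9.** *Let $N\le\infty$ and let $k$ be a solution. If all other players use the feedback $k$, no player can lower (1.3) by a progressively measurable control with $\mathbb E\int_0^T\alpha_t^2\,dt<\infty$ for all $T$. If $\mu>0$, the feedback $k-\mu$ has the same property for the game without pinning, discounted at the rate $\rho=2\mu$.*

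*Proof.* Let $K$ be the convolution operator with symbol $k$, and let player $0$ use $\alpha^0=-(KX)^0+\beta$. Then $X=\hat X+Y$, where

$$\hat X_t=\int_0^te^{-(t-s)K}dW_s,\qquad Y_t=\int_0^te^{-(t-s)K}e_0\,\beta_s\,ds.$$

Every permitted control arises from a unique locally square-integrable $\beta$, because the two are related by a Volterra equation with bounded kernel.

For a bounded function $g$ with real Fourier coefficients $g^j$, write $X[g]=\sum_jg^jX^j$. The sum converges in mean square, and

$$\mathbb E\,\hat X_t[g]^2=\int_0^t\langle|g|^2e^{-2sx}\rangle ds,\qquad Y_t[g]=\int_0^t\langle ge^{-(t-s)k}\rangle\beta_s\,ds.$$

The running cost is $\frac12|\hat Z+Z|^2$, where

$$\hat Z=(-\hat X[k],\hat X[q]),\qquad Z=(\beta-Y[k],Y[q]).$$

Note that $\mathbb E|\hat Z_t|^2\le\langle P(\xi,\xi)\rangle<\infty$. We may assume that the deviation has finite cost, so that $\mathbb E\int_0^T|Z_t|^2dt=O(T)$.

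The map $\beta\mapsto Z$ has transfer function $(sB(s),\langle q/(s+k)\rangle)$. Since $|m|<1$, for each $b>0$ some fixed linear combination $V$ of the components of $Z$ has transfer function $sB+bA$. By (2.2) and the bound $|sB|\le1$ from (2.6), its real part is at least $1/2$ on the right half-plane when $b$ is large.

Apply Plancherel's theorem to $e^{-\epsilon t}\beta_t\mathbf 1_{t\le T}$ and let $\epsilon\downarrow0$. This gives $\int_0^T\beta V\,dt\ge\frac12\int_0^T\beta^2dt$. Therefore

$$\mathbb E\int_0^T\beta_t^2\,dt=O(T).\tag{3.3}$$

Since $\mathbb E[\hat X_t[g]\mid\mathcal F_s]=\hat X_s[ge^{-(t-s)k}]$, the cross term is

$$\mathbb E\int_0^T\hat Z_t\cdot Z_t\,dt=\mathbb E\int_0^T\beta_s\,\hat X_s[\Gamma_{T-s}]\,ds,$$

where, by (2.4) and (2.5),

$$\Gamma_t(\xi)=-k+\big\langle P\,(1-e^{-t(\bar k_\eta+k)})\big\rangle_\eta=-\big\langle Pe^{-t(\bar k_\eta+k)}\big\rangle_\eta.$$

By (1.4), $p(t)=\langle e^{-tx}\mathbf 1_{k\ne0}\rangle\le C(1+t)^{-1/2}$. Also $|\Gamma_t|\le Cp(t)\mathbf 1_{k\ne0}$. Hence

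$$\int_0^T\mathbb E\,\hat X_s[\Gamma_{T-s}]^2ds\le C\int_0^Tp(t)^2dt\int_0^Tp(t)\,dt=O(\sqrt T\log T).$$

By (3.3) and the Cauchy–Schwarz inequality, the cross term is $o(T)$. Since $|\hat Z+Z|^2\ge|\hat Z|^2+2\hat Z\cdot Z$, the deviation does not lower (1.3).

For the discounted game, use the feedback $k-\mu$ and multiply all processes by $e^{-\mu t}$. The resulting drift has symbol $k$, whose real part is bounded away from zero. The transfer function of $V$ becomes $(s+\mu)B+bA$, which still has real part at least $1/2$. So a deviation of finite cost satisfies $\mathbb E\int_0^\infty e^{-\rho t}\beta_t^2\,dt<\infty$, and the cross term over $[0,\infty)$ converges absolutely. The role of $\Gamma$ is now played by

$$-(k-\mu)+\Big\langle\frac{Q-\mu^2+(\bar k_\eta-\mu)(k-\mu)}{\bar k_\eta+k}\Big\rangle_\eta=-(k-\mu)+\langle P-\mu\rangle_\eta=0.$$

The cross term vanishes, and the same inequality completes the proof. $\square$
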